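# Uniform consistency of pseudolikelihood estimation of Boltzmann machines with unbounded weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pseudolikelihood is known to be consistent for each fixed fully visible Boltzmann machine. We show that it is consistent uniformly over all parameter values, with the error measured on the conditional distributions, and we determine the sample size that this requires. For arbitrary machines on $n$ units, the threshold is of order $n$. If the frustration per unit is at most $\varphi\le n^{1/2-\gamma}$, the threshold drops to $(1+\varphi)^2\log n$, however large the weights and degrees are. For ferromagnets we obtain the minimax rate, with an absolute constant.

## 1 Introduction

Let $\mathbf x(1),\dots,\mathbf x(T)$ be independent observations in $\{-1,+1\}^n$, $n\ge2$, from the fully visible Boltzmann machine

$$P(\mathbf x)=\frac1Z\exp\Big(\sum_{0\le i<j\le n}m_{ij}x_ix_j\Big).\tag{1}$$

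Here $m_{ij}=m_{ji}$ and $x_0=1$, so that $m_{0i}$ is the bias of unit $i$.

Pseudolikelihood (Besag, 1975) avoids the computation of $Z$. Hyvärinen (2006) proved that it is consistent when the machine is fixed and $T\to\infty$, and Nguyen and Wood (2016) proved asymptotic normality.

Guarantees for growing $n$ restrict the size of the weights. The usual measure is the *width* $\lambda=\max_i\lambda_i$, where $\lambda_i=\sum_{j\ne i}|m_{ij}|$. About $\lambda^2\log n$ observations suffice to learn the conditional distributions to constant accuracy, and $e^{O(\lambda)}\log n$ suffice for the parameters (Klivans and Meka, 2017; Wu et al., 2019). Some models of large width have been treated through bounds on other norms or through randomness of the weights (Gaitonde and Mossel, 2024; Chandrasekaran and Klivans, 2024; Daskalakis et al., 2025). Devroye et al. (2020) allow arbitrary weights and estimate the joint distribution, using on the order of $n^2$ observations and an exhaustive search.

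We place no bound on the weights, and show that the width can be replaced by a quantity that may be much smaller. Define the weight of the violated bonds and the *frustration* by

$$U(\mathbf x)=\sum_{0\le i<j\le n}|m_{ij}|\,\mathbf 1\{m_{ij}x_ix_j<0\},\qquad \varphi=\frac1n\min_{\mathbf x}U(\mathbf x).\tag{2}$$

Averaging $U$ over the cube gives $\varphi\le\lambda/2$. There is no converse. Every machine with nonnegative parameters has $\varphi=0$, and nonnegative couplings with arbitrary biases give $\varphi\le\frac1{2n}\sum_i|m_{0i}|$.

For the error defined in Section 2 and $n\to\infty$, we prove the following.

1. The ordinary pseudolikelihood estimator is uniformly consistent over all machines if $T/n\to\infty$. Otherwise no estimator is.
2. For fixed $\gamma>0$, a penalized version is uniformly consistent over the machines of frustration at most $\varphi\le n^{1/2-\gamma}$ if $T/((1+\varphi)^2\log n)\to\infty$. Otherwise no estimator is.
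3. For $\varphi=0$ and $\log n\le T\le n$, the minimax error is of order $\sqrt{\log n/T}$. A one-pass gradient algorithm without tuning parameters attains it.

The first statement contains Hyvärinen's theorem, and its proof uses standard empirical process methods. The other two are our main contribution. Their closest relative known to us is the result of Soloff et al. (2020), who obtained the rate $\sqrt{\log n/T}$ for Gaussian models with nonnegative partial correlations. We use the Griffiths–Hurst–Sherman inequality, which Bresler et al. (2019) applied in a different way to learn ferromagnets of bounded width.

## 2 Pseudolikelihood of the model

For $1\le i\le n$, let $\mathbf m_i=(m_{ij})_{j\ne i}$ and $\mathbf z_i=(x_ix_j)_{j\ne i}$. The index $j=0$ is included, so both vectors lie in $\mathbb R^n$. The true field at unit $i$ is $u_i=\sum_{j\ne i}m_{ij}x_j$. Given the other units, $x_i$ has the law $p_{u_i}$, where $p_u(\pm1)=e^{\pm u}/(2\cosh u)$.

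A candidate row $\mathbf w$ gives the field $u_i^{\mathbf w}=\sum_{j\ne i}w_jx_j$. Put

$$\ell(s)=\log(1+e^{-2s}),\qquad L_i(\mathbf w)=E\,\ell(\mathbf w^T\mathbf z_i),\qquad \hat L_i(\mathbf w)=\hat E\,\ell(\mathbf w^T\mathbf z_i),$$

where $\hat E$ is the sample average. The function $\ell$ is convex and decreasing, and $\ell(s)\le e^{-s}$. The pseudolikelihood of $\mathbf W=(\mathbf w_1,\dots,\mathbf w_n)$ is

$$J_{PL}(\mathbf W)=-\sum_{i=1}^n\hat L_i(\mathbf w_i).\tag{3}$$

An estimator is any rule that returns such an array. The array defines a machine if it is *symmetric*, that is, if $w_{ij}=w_{ji}$ for $i,j\ge1$.

The parameters themselves cannot be estimated uniformly, since a sample of given size cannot distinguish a very large coupling $m$ from $m+1$. We therefore compare conditional distributions. Let $h(u,v)=\frac12\|\sqrt{p_u}-\sqrt{p_v}\|_2^2\in[0,1]$ and

$$H_i(\mathbf w)=E\,h(u_i,u_i^{\mathbf w}),\qquad D_i(\mathbf w)=L_i(\mathbf w)-L_i(\mathbf m_i).\tag{4}$$

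Write $H(\mathbf W)$ and $D(\mathbf W)$ for the averages over $i$. Thus $D$ is the loss in population pseudolikelihood per unit. It is an average Kullback–Leibler divergence, so $H\le D/2$.

We shall need the bound

$$h(u,v)\ge\tfrac1{48}\cosh^{-2}(u)\min\{(u-v)^2,1\}.\tag{5}$$

To see it, write $h(u,v)=1-\cos(\alpha(u)-\alpha(v))$ with $\alpha(u)=\arcsin\sqrt{p_u(1)}$. Since $\alpha'=1/(2\cosh)$, we have $|\alpha(u)-\alpha(v)|\ge(1-e^{-|u-v|})/(2\cosh u)$. Now use $1-\cos y\ge y^2/3$ for $|y|\le\pi/2$.

Below, $C$ and $c$ denote positive absolute constants, and

$$\delta=\sqrt{\log(2nT)/T}.$$

## 3 Consistency proof

The $n$ terms of (3) can be strongly dependent. We therefore control each term uniformly in its own row, and add the results only at the end. The first step is a bracketing argument in the manner of Wong and Shen (1995).

In this section $T\ge n$, $K=\lceil T/n\rceil$ and $\hat H_i(\mathbf w)=\hat E\,h(u_i,u_i^{\mathbf w})$. By Sauer's lemma, $N\ge n$ affine inequalities in $\mathbb R^n$ have at most $(eN/n)^n$ patterns of truth values.

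**Proposition 1** *For every machine and every $i$,*

$$E\sup_{\mathbf w}\big[\hat H_i(\mathbf w)-\hat L_i(\mathbf w)+\hat L_i(\mathbf m_i)\big]\le C\frac nT\log\frac{eT}n .$$

Proof: Condition on all coordinates of the sample except the $i$-th. The $x_i(t)$ are then independent, with laws $p_t$. Let $q_t$ be the laws predicted by $\mathbf w$, and let $h_t=\frac12\|\sqrt{p_t}-\sqrt{q_t}\|^2$.

Classify $\mathbf w$ by the integers $k_t=\lceil Kq_t(1)\rceil$. There are at most $N_1=(eTK/n)^n$ classes. For each class put $\bar q_t(1)=k_t/K$ and $\bar q_t(-1)=1-(k_t-1)/K$. Then $\bar q_t\ge q_t$ and $\bar q_t$ has mass $1+1/K$, so $\|\sqrt{\bar q_t}-\sqrt{q_t}\|^2\le1/K$. For every $\mathbf w$ in the class,

$$A_t:=\sum_{y=\pm1}\sqrt{\bar q_t(y)p_t(y)}=1+\frac1{2K}-\frac12\|\sqrt{\bar q_t}-\sqrt{p_t}\|^2\le1+\frac1K-\frac{h_t}2 .$$

It follows that

$$\exp\Big(\frac T2\big[\hat H_i(\mathbf w)-\hat L_i(\mathbf w)+\hat L_i(\mathbf m_i)\big]-\frac TK\Big)\le\prod_t\frac1{A_t}\sqrt{\frac{\bar q_t(x_i(t))}{p_t(x_i(t))}} .$$

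The right side depends on $\mathbf w$ only through its class, and has conditional mean one. Summing over classes and applying Jensen's inequality bounds the expectation in the statement by $2T^{-1}\log N_1+2/K$. ∎

The second step passes from the sample to the population.

**Proposition 2** *For every machine and every $i$,*

$$E\sup_{\mathbf w}\big[H_i(\mathbf w)-2\hat H_i(\mathbf w)\big]\le C\frac nT\log\frac{eT}n .$$

Proof: By Jensen's inequality, we may replace $H_i$ by its average over a second, independent sample. Round all values of $h$ down to multiples of $1/K$, at a cost of $1/K$. The sublevel sets of $h(u,\cdot)$ are intervals, so at most $N_2=(4eTK/n)^n$ vectors of rounded values occur on the $2T$ points.

Let $y_t,y_t'\in[0,1]$ be the entries of one such vector. Exchange the $t$-th points of the two samples with probability $1/2$, independently for each $t$. This preserves the law of the samples and turns $y_t'-2y_t$ into

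$$\xi_t=-\tfrac12(y_t+y_t')\pm\tfrac32(y_t'-y_t).$$

Since $(y_t'-y_t)^2\le y_t+y_t'$ and $\cosh s\le e^{s^2/2}$, we have $Ee^{4\xi_t/9}\le1$. Hence the expected maximum of $\sum_t\xi_t$ over the vectors is at most $\frac94\log N_2$. ∎

The supremum of $J_{PL}$ need not be attained, so we allow a small tolerance.

**Theorem 1** *Let $T\ge n$, and let $\hat{\mathbf W}$ maximize $J_{PL}$ over all symmetric arrays to within $1/T$. For every machine,*

$$E\,H(\hat{\mathbf W})\le C\frac nT\log\frac{eT}n .$$

Proof: Apply both propositions at $\hat{\mathbf w}_i$ and average over $i$. The remaining term is $\frac2n\sum_i[\hat L_i(\hat{\mathbf w}_i)-\hat L_i(\mathbf m_i)]$, which is at most $2/(nT)$. ∎

For a fixed machine, every configuration has positive probability. By (5), all fitted fields then converge in probability to the true ones, and hence so do the parameters. This recovers the theorem of Hyvärinen (2006).

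## 4 Consistency from logarithmically many observations

We now show that a machine with little frustration has nearly the same conditionals as an array of small average width. The first ingredient compares energy with entropy. Define

$$\kappa_i=\lambda_i-E\{x_iu_i\}\ge0 .$$

**Proposition 3** *Every machine satisfies $\frac1n\sum_i\kappa_i\le4\varphi+2\log2$.*

Proof: Since $P\propto e^{-2U}$, the entropy of $P$ equals $2EU+\log\sum_{\mathbf x}e^{-2U(\mathbf x)}$. This is at least $2EU-2n\varphi$ and at most $n\log2$. Moreover, $\lambda_i-x_iu_i$ is twice the weight of the violated bonds at $i$, so $\sum_i\kappa_i\le4EU$. ∎

A unit with large $\lambda_i$ and moderate $\kappa_i$ is almost determined by the others, and remains so when its row is scaled down.

**Proposition 4** *For every machine, every $i$ and every $B\ge1$, there is a row $\mathbf v$ such that $R=\max\{1,\|\mathbf v\|_1\}\le B$ and*

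$$L_i(\mathbf v)\le\log2,\qquad D_i(\mathbf v)\le\frac{2(1+\kappa_i)}B,\qquad R^2L_i(\mathbf v)\le4(1+\kappa_i)B .$$

Proof: If $\lambda_i\le1$, take $\mathbf v=\mathbf m_i$. Otherwise take $\mathbf v=s\mathbf m_i$ with $s=\min\{1,B/\lambda_i\}$. The first inequality follows from convexity and $L_i(\mathbf m_i)\le L_i(0)=\log2$.

Let $Y=x_iu_i\le\lambda_i$. Markov's inequality gives $P(Y\le\lambda_i/2)\le2\kappa_i/\lambda_i$. Therefore

$$L_i(\mathbf m_i)\le Ee^{-Y}=E\{1/\cosh u_i\}\le\frac{2\kappa_i}{\lambda_i}+2e^{-\lambda_i/2}\le\frac{2(1+\kappa_i)}{\lambda_i}.$$

If $s=1$, then $D_i(\mathbf v)=0$. If $s<1$, the difference $\ell(sY)-\ell(Y)$ is always at most $\log2$, and it is at most $e^{-B/2}$ when $Y>\lambda_i/2$. This proves the second inequality. Adding the two bounds gives $L_i(\mathbf v)\le4(1+\kappa_i)/R$, which implies the third. ∎

Without frustration, the approximation improves from polynomial to exponential. We need three classical facts about a model $\exp(\sum_{j<k}J_{jk}x_jx_k+\sum_jh_jx_j)/Z$ with all $J_{jk},h_j\ge0$.

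* The expectation of any product of spins is nonnegative (Griffiths, 1967; Kelly and Sherman, 1968).
* These expectations are nondecreasing in all the parameters (same references).
* All third derivatives of $\log Z$ in the fields $h_j$ are nonpositive (Griffiths, Hurst and Sherman, 1970).

Let $\sigma_i=E\{1/\cosh u_i\}$ be the mean conditional standard deviation of $x_i$, and let $a_i=-\log\sigma_i\ge0$.

**Proposition 5** *Assume $\varphi=0$. Then*

$$\lambda_i\le\kappa_i+2a_i.\tag{6}$$

*Furthermore, if $v_j=t_jm_{ij}$ with $0\le s\le t_j\le1$ for all $j$, then*

$$L_i(\mathbf v)\le e^{-sa_i}.\tag{7}$$

Proof: After changing the signs of the units according to a minimizer of $U$, all $m_{jk}$ are nonnegative. The law of the products $x_jx_k$ is unchanged if we let $x_0$ vary and fix $x_i=1$ instead. The row $\mathbf m_i$ then becomes an external field acting on the other $n$ spins.

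Let $Z(\mathbf w)$ be the partition function with this field replaced by $\mathbf w$, and put $\psi(s)=\log[Z(s\mathbf m_i)/Z(0)]$. By definition,

$$E\,e^{-\mathbf v^T\mathbf z_i}=Z(\mathbf m_i-\mathbf v)/Z(\mathbf m_i).\tag{8}$$

Taking $\mathbf v=\mathbf m_i$ shows that $\psi(1)=a_i$. Also $\psi'(1)=E\{x_iu_i\}$, and $\psi'(0)=0$ by symmetry. The third fact makes $\psi'$ concave on $[0,1]$. Thus

$$a_i=\int_0^1\psi'(s)\,ds\ge\tfrac12\psi'(1),$$

which is (6).

By the first fact, $Z(\mathbf w)$ is coordinatewise nondecreasing for $\mathbf w\ge0$. So for the row in the statement, (8) is at most $e^{\psi(1-s)-\psi(1)}$. Convexity gives $\psi(1-s)\le(1-s)a_i$, and (7) follows from $\ell(y)\le e^{-y}$. ∎

The freedom to scale different entries by different amounts lets us preserve symmetry.

**Proposition 6** *Assume $\varphi=0$ and $0<\varepsilon<1$. There is a symmetric array $\mathbf V$ with*

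$$\max_iD_i(\mathbf v_i)\le\varepsilon,\qquad\frac1n\sum_i\|\mathbf v_i\|_1\le4\log\frac2\varepsilon .$$

Proof: Let $A=\log(1/\varepsilon)$, $s_i=A/\max\{A,a_i\}$ and $s_0=0$. Set $v_{ij}=\max\{s_i,s_j\}m_{ij}$. If $s_i=1$, row $i$ is unchanged. Otherwise (7) gives $D_i(\mathbf v_i)\le L_i(\mathbf v_i)\le\varepsilon$. By (6) and Proposition 3,

$$\sum_i\|\mathbf v_i\|_1\le2\sum_is_i\lambda_i\le2\sum_i(\kappa_i+2A)\le4n(\log2+A).\qquad∎$$

We can now treat the pseudolikelihood with an $\ell_1$ penalty. Its strength depends on $n$ and $T$ alone.

**Theorem 2** *Assume $\delta<1$, and consider the concave objective*

$$J_{PL}(\mathbf W)-14\,\delta\sum_i\|\mathbf w_i\|_1 .$$

*Each of the following holds with probability at least $1-1/T$.*

*(a) If $\varphi=0$, every maximizer over symmetric arrays satisfies $D(\hat{\mathbf W})\le114\,\delta\log(2/\delta)$.*

*(b) For any machine, every maximizer over all arrays satisfies $D(\hat{\mathbf W})\le C\sqrt{(1+\varphi)\delta}$.*

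Proof: Define

$$G_i^\pm=\sup_{|y|\le1,\ \|\mathbf v\|_1\le1}\pm(E-\hat E)(y-\mathbf v^T\mathbf z_i)_+ .$$

Symmetrization and contraction (Ledoux and Talagrand, 1991) give

$$EG_i^\pm\le2\big(T^{-1/2}+\sqrt{2\log(2n)/T}\big)\le5\delta .$$

One observation changes $G_i^\pm$ by at most $2/T$. The bounded differences inequality therefore gives $P(G_i^\pm>7\delta)\le(2nT)^{-2}$. So all the $G_i^\pm$ are at most $7\delta$ with probability at least $1-1/T$.

Allowing all real $y$ does not change the suprema, because $|\mathbf v^T\mathbf z_i|\le1$. We also have $\ell(s)=\int(y-s)_+\cosh^{-2}(y)\,dy$, and $\cosh^{-2}$ has integral 2. By homogeneity, on the above event,

$$|L_i(\mathbf w)-\hat L_i(\mathbf w)|\le14\,\delta\|\mathbf w\|_1\quad\text{for all }i\text{ and }\mathbf w.$$

Comparing $\hat{\mathbf W}$ with any feasible $\mathbf V$, we get

$$D(\hat{\mathbf W})\le D(\mathbf V)+\frac{28\,\delta}n\sum_i\|\mathbf v_i\|_1 .$$

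For (a), use Proposition 6 with $\varepsilon=\delta$. For (b), use Propositions 3 and 4 with $B=\sqrt{(1+\varphi)/\delta}$. ∎

## 5 Gradient algorithm

Both rates improve if we exploit the small gradients at nearly deterministic units. We treat the rows separately and use a betting form of gradient ascent. This method and its regret analysis are adapted from Koolen and van Erven (2015) and Orabona and Pál (2016). Bounding the gradient by the loss follows Srebro et al. (2010).

Fix $i$. Let $\eta$ range over the numbers $\pm2^{-k}$ with $3\le k\le\lceil\log_28T\rceil$. Keep one variable $Q_{j\eta}$ for each $\eta$ and each $j\ne i$. There are $N$ variables in all, each initially $1/N$. At step $t$, compute

$$w_j(t)=\sum_\eta\eta\,Q_{j\eta},\qquad \mathbf g(t)=-\ell'\big(\mathbf w(t)^T\mathbf z_i(t)\big)\mathbf z_i(t),\qquad Q_{j\eta}\leftarrow Q_{j\eta}\big(1+\eta g_j(t)\big).\tag{9}$$

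Return $\bar{\mathbf w}_i=\frac1T\sum_t\mathbf w(t)$. The cost for all rows together is $O(n^2\log 2T)$ operations per observation.

**Proposition 7** *If $R\ge\max\{1,\|\mathbf v\|_1\}$ and $L_i(\mathbf v)\le1$, then*

$$E\,D_i(\bar{\mathbf w}_i)\le D_i(\mathbf v)+C\Big(R\delta\sqrt{L_i(\mathbf v)}+\min\{R^2\delta^2,1\}\Big).$$

Proof: Let $S=\sum_t\ell(\mathbf w(t)^T\mathbf z_i(t))$ and $G=\|\sum_t\mathbf g(t)\|_\infty$. Let $Q>0$ be the final sum of the variables. By (9), $Q=1+\sum_t\mathbf w(t)^T\mathbf g(t)$. Convexity then gives

$$S-T\hat L_i(\mathbf v)\le\|\mathbf v\|_1G+1-Q.\tag{10}$$

Since $\mathbf w(t)$ is independent of $\mathbf x(t)$, convexity also gives $EL_i(\bar{\mathbf w}_i)\le ES/T$. Using (10) with the zero row, we get $ED_i(\bar{\mathbf w}_i)\le2$. This settles the case $R\delta>1$. Assume now that $R\delta\le1$, so that $R\le T$.

The identity $|\ell'|=2(1-e^{-\ell})$ implies $\sum_tg_j(t)^2\le4S$ and $|\eta g_j(t)|\le1/4$. Since $1+y\ge e^{y-y^2}$ for $|y|\le1/4$, every positive $\eta$ in the grid satisfies

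$$Q\ge N^{-1}\exp(\eta G-4\eta^2S).$$

Solve this for $G$, substitute in (10), and maximize over $Q>0$. The result is

$$S-T\hat L_i(\mathbf v)\le4R\eta S+\frac R\eta\log\frac{NR}\eta\le4R\eta S+\frac{CRT\delta^2}\eta .$$

For $\eta\le1/(8R)$, taking expectations and rearranging gives

$$ES/T-L_i(\mathbf v)\le8R\eta L_i(\mathbf v)+2CR\delta^2/\eta .$$

Finally, choose the largest grid point below or equal to $\min\{1/(8R),\delta/\sqrt{L_i(\mathbf v)}\}$. This minimum lies in $[1/(8T),1/8]$, so the grid point is within a factor two of it. ∎

**Theorem 3** *Assume $\delta<1$. For every machine, the output $\bar{\mathbf W}$ of (9) satisfies*

$$E\,D(\bar{\mathbf W})\le C\min\Big\{(1+\lambda)\delta,\ \big((1+\varphi)\delta\big)^{2/3}\Big\}.$$

*If $\varphi=0$, then, whatever the weights,*

$$E\,D(\bar{\mathbf W})\le C\sqrt{\frac{\log(2nT)}T}.$$

Proof: Proposition 7 with $\mathbf v=\mathbf m_i$ gives the bound involving $\lambda$.

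Next use the rows of Proposition 4. Averaging over $i$ with Proposition 3 and Jensen's inequality gives

$$E\,D(\bar{\mathbf W})\le C\Big(\frac{1+\varphi}B+\delta\sqrt{(1+\varphi)B}+B^2\delta^2\Big).$$

The choice $B=((1+\varphi)/\delta^2)^{1/3}$ completes the first claim.

Let $\varphi=0$ and $A=2\log(e/\delta)$. Take $\mathbf v=s\mathbf m_i$ with $s=A/\max\{A,a_i\}$, and put $a=sa_i\le A$. By Proposition 5,

$$L_i(\mathbf v)\le e^{-a},\qquad D_i(\mathbf v)\le\delta^2,\qquad\|\mathbf v\|_1\le R:=1+\kappa_i+2a .$$

Since $2ae^{-a/2}\le2$, we have $R\sqrt{L_i(\mathbf v)}\le3+\kappa_i$. Moreover,

$$\min\{R^2\delta^2,1\}\le2(1+\kappa_i)\delta+8A^2\delta^2\le C(1+\kappa_i)\delta .$$

Thus $ED_i(\bar{\mathbf w}_i)\le C(1+\kappa_i)\delta$, and Proposition 3 finishes the proof. ∎

## 6 Connection to parameter estimation

The bounds on conditionals also control individual couplings. For distinct $i,j\ge1$, let $\pi_{ij}$ be the expectation of the smallest of the four conditional probabilities of $(x_i,x_j)$ given the other units.

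**Proposition 8** *For every machine and every row $\mathbf w$,*

$$H_i(\mathbf w)\ge\tfrac1{24}\,\pi_{ij}\min\{(w_j-m_{ij})^2,1\}.$$

*If $\varphi=0$, then $\pi_{ij}\ge(\sigma_i\sigma_j/4)^4$.*

Proof: Condition on the units other than $i$ and $j$. For at least one value of $x_j$, we have $|u_i^{\mathbf w}-u_i|\ge|w_j-m_{ij}|$. Let $p$ and $q$ be the conditional probabilities of the two pairs having this value of $x_j$. Then $(p+q)\cosh^{-2}(u_i)=4pq/(p+q)\ge2\min\{p,q\}$, and (5) gives the first claim.

For the second, we may assume that all parameters are nonnegative. Let $Z^{i}$ and $Z^{ij}$ be the partition functions with all bonds at the indicated units deleted. By (8), $\sigma_i=Z^i/Z$. Switching on the bonds at $j$ gradually, and using the first two facts of Section 4, shows that $Z^i/Z^{ij}\le Z/Z^j$. Hence $Z^{ij}/Z\ge\sigma_i\sigma_j$.

Let $\zeta$ be the conditional partition function of the terms of (1) that contain $x_i$ or $x_j$. Then $Z^{ij}/Z=E\{4/\zeta\}$. The four conditional probabilities have product $\zeta^{-4}$, so each is at least $\zeta^{-4}$. Jensen's inequality completes the proof. ∎

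Combined with Theorem 3, this shows that every unfrustrated machine satisfies

$$E\,\frac1n\sum_i\max_{j\ne0,i}\,(\sigma_i\sigma_j)^4\min\{(\bar w_{ij}-m_{ij})^2,1\}\le C\delta .$$

So when $T/\log n\to\infty$, the couplings between units that are not nearly deterministic are recovered in all but $o(n)$ rows. The remaining couplings may be arbitrarily large.

## 7 Lower bounds

It remains to show that the sample sizes above are necessary.

**Theorem 4** *Consider any estimator $\hat{\mathbf W}$.*

*(a) Some machine satisfies $E\,H(\hat{\mathbf W})\ge c\min\{1,n/T\}$.*

*(b) Let $0<\gamma<1/2$, $n\ge n_0(\gamma)$, $T\le n$ and $0\le\varphi\le n^{1/2-\gamma}$. Some machine of frustration at most $\varphi$ satisfies*

$$E\,H(\hat{\mathbf W})\ge c(\gamma)\min\Big\{1,(1+\varphi)\sqrt{\log n/T}\Big\}.$$

Proof: Put $r=\lfloor n/2\rfloor$.

(a) Call $r$ of the units selectors, and write $y_j=(1+x_j)/2$ for them. Call the other units outputs. Draw independent uniform signs $\epsilon_{ij}$, let $\beta^2=\min\{1,r/(4T)\}$, and take the machine with exponent

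$$-K\Big(\sum_jy_j-1\Big)^2+\beta\sum_{i\text{ output}}\ \sum_j\epsilon_{ij}x_iy_j .$$

The fields at the outputs do not depend on $K$. Their contribution to the risk is therefore continuous in the law of $\mathbf x$, and we may let $K\to\infty$. In the limit, one uniformly chosen selector $j$ is on, and the outputs are independent with fields $\beta\epsilon_{ij}$.

Changing one sign $\epsilon_{ij}$ changes the law of the sample by a Kullback–Leibler divergence of at most $2T\beta^2/r\le1/2$. The total variation distance is thus at most $1/2$. The change does not affect the law of the units other than $i$ at a new point. So when selector $j$ is on, the fitted field at $i$ fails to have the correct sign with probability at least $1/4$. Now (5) gives an average risk of at least $c\beta^2$.

(b) Let $c_0\le1/2$ be small in terms of $\gamma$, and set

$$F=\max\{1,\varphi\},\qquad\beta=c_0\min\{1/F,\sqrt{\log n/T}\},\qquad d=\lfloor F/\beta\rfloor,\qquad\rho=d/r .$$

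Then $F\beta/2\le d\beta^2\le c_0$ and $d\le n^{1-\gamma}/c_0$. For small $c_0$ and large $n$,

$$e^{11\beta^2T}\le1/\rho.\tag{11}$$

*The prior.* Take disjoint sets $I$ and $J$ of $r$ units each. Draw a graph $G$ between them, of maximum degree at most $d$, with probability proportional to $\rho^{|G|}$, where $|G|$ counts edges. If $\varphi\le1$, give every edge the weight $\beta$. Otherwise use independent uniform weights $\pm\beta$. All other parameters vanish. The frustration is zero in the first case and at most $d\beta\le\varphi$ in the second.

At least $r^2-|G|-2r|G|/d$ pairs can be added singly to $G$ within the degree bound. Matching additions with deletions shows that $E|G|$ is $\rho$ times the expected number of such pairs. Hence $E|G|\ge rd/4$.

*Units with small fields.* For $l=1,2,3$, call a unit $k$ *$l$-quiet* if $P(|u_k|>l)\le10^{l-8}$. Adding or deleting one edge changes fields by at most $\beta$ and probabilities by a factor at most $e^{2\beta}$. So it turns $l$-quiet units into $(l+1)$-quiet units.

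With positive weights, all units are 1-quiet. With random signs, we use a cavity argument in the spirit of Chandrasekaran and Klivans (2024). The law of the units other than $k$ has density at most $\cosh u_k$ with respect to the machine with $k$ removed. That machine is independent of the signs at $k$. Given $G$, the average of $P(|u_k|>1)$ over the signs is therefore at most

$$E\{\xi^2\cosh\xi\}\le Cc_0,$$

where $\xi$ is $\beta$ times a sum of at most $d$ independent signs. Call an edge *good* if both its ends are 1-quiet. By Markov's inequality, the expected number of good edges is at least $rd/8$ when $c_0$ is small.

*The cost of errors.* Fix a machine and an estimate. For $i\in I$, let $k_i$ count the 3-quiet $j\in J$ with $|\hat w_{ij}-m_{ij}|\ge\beta/2$. We claim that if $i$ is 3-quiet, then

$$H_i(\hat{\mathbf w}_i)\ge c\min\{\beta^2k_i,1\}.\tag{12}$$

Given the units outside $J$, those in $J$ are independent. Generate each $x_j$ as a fair sign with probability $1-|\tanh u_j|$, and as $\operatorname{sign}u_j$ otherwise. Among the $k_i$ counted units, the expected number of fair signs is at least $k_i/500$. So there are at least $k_i/1000$ of them with probability at least $1/1000$.

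Condition on everything except the values of these fair signs. The field error $X=u_i^{\hat{\mathbf w}_i}-u_i$ is affine in them, so $EX^4\le3(EX^2)^2$. By the Paley–Zygmund inequality, $X^2\ge\frac12EX^2$ with probability at least $1/12$. Altogether, $X^2\ge\beta^2k_i/8000$ with probability at least $1/12000$. Since $P(|u_i|>3)\le10^{-5}$, (5) gives (12).

*Testing for an edge.* For a machine $\theta_0$ and an absent edge $e=(i,j)$, let $\mathcal A(\theta_0,e)$ be the event that both of the following hold:

* $|\hat w_{ij}|\ge\beta/2$;
* at most $2d$ units $j'\in J$ that are 2-quiet in $\theta_0$ have $|\hat w_{ij'}|\ge\beta/2$.

Under a machine $\theta$, count two kinds of mistakes. A *miss* is a good edge $e$ for which $\mathcal A(\theta-e,e)$ fails. A *false alarm* is an absent edge $e$ with 2-quiet ends for which $\mathcal A(\theta,e)$ holds.

Row $i$ has at most $\min\{k_i,2d\}$ false alarms. It also has at most $\min\{k_i,d\}$ misses. Indeed, if the second condition fails for some miss, then $k_i>d$, and otherwise every miss is counted in $k_i$. Mistakes occur only in rows whose unit is 3-quiet. By (12) and $2d\beta^2\le1$,

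$$nH(\hat{\mathbf W})\ge c\beta^2\times(\text{number of mistakes}).\tag{13}$$

Let $e$ be a good edge of $\theta$, and let $\mathcal A=\mathcal A(\theta-e,e)$. For one observation, the likelihood ratio of $\theta$ to $\theta-e$ has second moment at most $1+e^{2\beta}\sinh^2\beta\le1+11\beta^2$. By (11) and the Cauchy–Schwarz inequality, $P_\theta(\mathcal A)^2\le\rho^{-1}P_{\theta-e}(\mathcal A)$. Therefore

$$P_\theta(\mathcal A^c)+\rho^{-1}P_{\theta-e}(\mathcal A)\ge\min_y(1-y+y^2)=\tfrac34 .$$

Multiply by the prior probability of $\theta$, and sum over $\theta$ and its good edges. The machines obtained by adding a given edge to $\theta_0$ have total prior probability at most $\rho$ times that of $\theta_0$. So the sum is at most the expected number of mistakes, which is consequently at least $3rd/32$. By (13), the average risk is at least $cd\beta^2\ge cF\beta/2$. ∎

The three statements of the Introduction now follow. The first is Theorem 1 with Theorem 4(a). The second is Theorem 2(b) with Theorem 4(b), because in the stated range $(1+\varphi)\delta\to0$ exactly when $T/((1+\varphi)^2\log n)\to\infty$. The third is Theorem 3 with Theorem 4(b) at $\varphi=0$.

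## 8 Conclusion

The consistency of pseudolikelihood holds uniformly over the entire parameter space once $T/n\to\infty$. For smaller samples, the worst-case threshold is set by the frustration. In particular, unfrustrated machines with arbitrary weights admit the same rate as machines of width one.

These results concern conditional distributions, averaged over units, and the couplings that they determine. They do not assert that the joint distributions are close in total variation. The thresholds are sharp, but two gaps remain in the rates: the logarithmic factor in Theorem 1, and the exponent $2/3$ in Theorem 3 for $\varphi>0$, against the exponent 1 in the lower bound.
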